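# OPTIMAL NUMBER OF CONSTRAINTS IN FEASIBLE METHODS FOR LINEAR SEMI-INFINITE PROGRAMS WITH HÖLDER GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible methods replace a semi-infinite constraint by finitely many sampled constraints with safety margins. We determine the worst-case exponent of the number of constraints needed to approximate the feasible region within Hausdorff distance $\varepsilon$. The constraint is affine in $n\ge2$ box-constrained variables, satisfies the Slater condition, and has smoothness of order $r\in[1,2]$ on an $m$ dimensional index box. The exponent is
$$\kappa=\frac12\sum_{i=1}^{n-1}\Big(1-\frac r2\Big)^{\lceil i/m\rceil-1}.$$
Explicit examples need order $\varepsilon^{-\kappa}$ inequalities, however these are chosen. An exchange algorithm with exact lower level solves gives nested inner approximations with $O(\varepsilon^{-\kappa})$ constraints for $m=1$, and with at most $\varepsilon^{-\kappa-o(1)}$ constraints for $m\ge2$. For $m=1$, the quadratic accuracy of the method of Wang and Yuan can therefore be retained below two derivatives only when $n=2$.

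**Key words.** semi-infinite programs, inner approximation, lower bounds, polytope approximation

**AMS subject classifications.** 90C34, 52A27, 90C60

## 1. Introduction

We consider semi-infinite programs of the form
$$\text{(SIP)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)=a(y)^\top x-b(y)\le0\quad\forall y\in Y,$$
where $X\subset\mathbb R^n$ is a box, $n\ge2$, and $Y=[0,1]^m$. The data $a,b$ are continuously differentiable, and their derivatives are Hölder continuous with exponent $r-1$. Our subject is the range $1<r<2$, but the proofs also cover both endpoints. Applications of (SIP) are surveyed in [10].

Feasible points can be obtained by interval methods [3], adaptive convexification [8], or restriction of the right-hand side [16]. Wang and Yuan [20] approximate the feasible region $F\subseteq X$ from inside by sets
$$F(\Delta_N)=\{x\in X\mid g(x,y_i)+\delta_i\le0,\ i=1,\dots,N\},\qquad\delta_i\ge0.\tag{1.1}$$
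For $m=1$ and $g\in C^2$, their margins on a uniform subdivision are $O(N^{-2})$. They suggest in [20, section 4.2] that continuous differentiability in $y$ is enough. However, the parameter defined there is finite only if $g$ is uniformly semiconvex in $y$. We ask how accurate (1.1) can be with fewer than two derivatives, when nodes and margins are chosen in the best possible way.

Two classical arguments give upper bounds. Grid estimates of the kind studied by Still [18] give $O(\varepsilon^{-m/r})$ nodes for accuracy $\varepsilon$. The theorems of Dudley [7] and of Bronshteyn and Ivanov [6] give $O(\varepsilon^{-(n-1)/2})$ nodes without smoothness, and greedy methods attain that order [14]. Refinements for thin bodies [1, 2, 5] retain the exponent $(n-1)/2$ for a fixed body with interior. Schneider and Wieacker [17] relate the order of approximation to the dimension of certain sets of extreme points. Dimension alone cannot distinguish different values of $r\ge1$.

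We show that, under the Slater condition, the worst-case exponent is
$$\kappa=\frac12\sum_{i=1}^{n-1}\Big(1-\frac r2\Big)^{\lceil i/m\rceil-1}.\tag{1.2}$$
It is strictly smaller than both $m/r$ and $(n-1)/2$ whenever $r<2$ and $n>m+1$. For $m=1$ it equals $(1-(1-r/2)^{n-1})/r$. For example, $r=3/2$ gives $1/2$, $5/8$, and $21/32$ for $n=2,3,4$, whereas the grid exponent is $2/3$.

Our bounds match up to constants for $m=1$ and up to a subpolynomial factor for $m\ge2$. The same exponent governs the worst-case iteration count of the exchange method of Blankenship and Falk [4], for normalized constraints and arbitrary continuous objectives. For comparison, iteration bounds of order $\varepsilon^{-n}$ for discretization methods on nonlinear problems appear in [19].

Section 2 contains the geometric preliminaries. Section 3 gives the algorithm and its analysis for $m=1$. Section 4 treats arbitrary $m$. Section 5 constructs the examples that prove the lower bounds, and section 6 concludes.

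## 2. Preliminaries

We first define the quantities to be estimated. We then attach ellipsoids to each index and describe how they reflect convexity in $x$ and smoothness in $y$.

### 2.1. Problem class and notation

For a continuously differentiable map $\gamma$, put
$$\|\gamma\|_r=\sup|\gamma|+\sup\|\gamma'\|+\sup_{y\ne z}\frac{\|\gamma'(y)-\gamma'(z)\|}{|y-z|^{r-1}}.$$
For $M\ge1$, the class $\mathcal P(M)$ consists of the problems (SIP) with $\|(a,b)\|_r\le M$, with $|x|\le M$ on $X$, and with a point $\bar x\in X$ such that $g(\bar x,\cdot)\le-1/M$.

Let $d_H$ denote Hausdorff distance. We write $N(\varepsilon)$ for the least $N$ such that some set (1.1) satisfies $F(\Delta_N)\subseteq F$ and $d_H(F(\Delta_N),F)\le\varepsilon$. We write $N_0(\varepsilon)$ for the least number of arbitrary closed halfspaces whose intersection with $X$ is within Hausdorff distance $\varepsilon$ of $F$. Thus $N_0(\varepsilon)\le N(\varepsilon)$.

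Throughout, $0<\varepsilon\le1/2$ and
$$d=n-1,\qquad\beta=1-\frac r2,\qquad\tau_j=\frac{1-\beta^j}{r},\qquad T_j=\varepsilon^{\tau_j},\qquad R_j=\frac{T_j^r}{\varepsilon}=\varepsilon^{-\beta^j},$$
where $\beta^0=1$. With $J=\lfloor d/m\rfloor$, we have
$$T_{j+1}=T_jR_j^{-1/2},\qquad R_{j+1}=R_j^\beta,\qquad\kappa=m\tau_J+\tfrac12(d-mJ)\beta^J.\tag{2.1}$$

Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $n,m,r,M$ and on constants implicit in the hypotheses. For symmetric matrices these symbols refer to the semidefinite order.

For $G\succeq0$, let $E(G)$ be the image of the unit ball under $G^{1/2}$. Its support function is $(v^\top Gv)^{1/2}$, so
$$E(G+G')\subseteq E(G)+E(G')\subseteq2E(G+G').$$
For positive semidefinite $d\times d$ matrices, put
$$\varphi(Q,P)=\tfrac12\log\det(I+QP).$$
This function is nonnegative, symmetric, and monotone in each argument. Multiplying an argument by $\lambda\ge1$ increases it by at most $\frac d2\log\lambda$. In particular, replacing an argument by a comparable matrix changes $\varphi$ by $O(1)$.

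### 2.2. Exposed sequences and separated indices

Put $\bar a(y)=a(y)/(-g(\bar x,y))$. Then $\|\bar a\|_r\lesssim1$, and the constraint takes the normalized form $\bar a(y)^\top(x-\bar x)\le1$.

**DEFINITION 2.1.** *A sequence $y_1,\dots,y_N\in Y$ is $\varepsilon$-exposed if there are vectors $z_k$ with $|z_k|\le1$ such that*
$$\bar a(y_k)^\top z_k=\max_{y\in Y}\bar a(y)^\top z_k>\bar a(y_l)^\top z_k+\varepsilon\qquad\forall\,l<k.$$

The upper bounds will follow from bounds on the length of such a sequence. We first remove the homogeneity in $z$ and the boundary of $Y$.

The vectors $z_2,\dots,z_N$ are nonzero. Sort them into $2n$ groups by the position and sign of a coordinate of largest modulus, and keep a largest group. After a signed permutation of coordinates, its members are $\lambda_k(u_k,1)$ with $0<\lambda_k\le1$ and $u_k\in\Omega=[-1,1]^d$. Define, for all $y\in\mathbb R^m$,
$$\ell_y(u)=p(y)^\top u+p_0(y):=\bar a(\sin^2\pi y_1,\dots,\sin^2\pi y_m)^\top(u,1).$$
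Here $y_1,\dots,y_m$ are the coordinates of $y$. The substitution maps $[0,1]^m$ onto $Y$, and $\|(p,p_0)\|_r\lesssim1$ on $\mathbb R^m$. We identify each original index with one of its preimages in $[0,1]^m$.

The gap function
$$D_y(u)=\max_z\ell_z(u)-\ell_y(u)$$
is convex and nonnegative. Call $y$ *active* if $D_y$ vanishes somewhere on $\Omega$. For $\eta>0$, put
$$\rho_\eta(y,z)=\max_{u\in\Omega}\max\left\{\frac{D_y(u)+\eta}{D_z(u)+\eta},\ \frac{D_z(u)+\eta}{D_y(u)+\eta}\right\}.$$
Then $\log\rho_\eta$ is a pseudometric. A set of active indices is *$\eta$-separated* if $\rho_\eta(y,z)>K:=32d+33$ for any two distinct members.

In the retained group, $D_{y_k}(u_k)=0$ and $D_{y_l}(u_k)>\varepsilon$ for $l<k$. This proves the following reduction.

**LEMMA 2.2.** *An $\varepsilon$-exposed sequence of length $N$ yields an $(\varepsilon/K)$-separated subset of $[0,1]^m$ with at least $(N-1)/(2n)$ elements.*

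### 2.3. Sections and their ellipsoids

For active $y$, the section $Z_y(\eta)=\{u\in\Omega\mid D_y(u)\le\eta\}$ is a convex body. We normalize it as in the theory of the Monge–Ampère equation [9]. By John's theorem [12], there are $c_y(\eta)\in\mathbb R^d$ and $Q_y(\eta)\succ0$ with
$$c_y(\eta)+\eta E(Q_y(\eta))\subseteq Z_y(\eta)\subseteq c_y(\eta)+d\eta E(Q_y(\eta)).$$
If $D_y(u_0)=0$ and $\lambda\ge1$, convexity gives $Z_y(\lambda\eta)\subseteq u_0+\lambda(Z_y(\eta)-u_0)$. Hence
$$Z_y(\lambda\eta)-Z_y(\lambda\eta)\subseteq2d\lambda\eta\,E(Q_y(\eta)).\tag{2.2}$$
Also, by polarity, an affine function $A$ satisfies
$$|A|\le\lambda\eta\ \text{ on }Z_y(\eta)\quad\Longrightarrow\quad\nabla A\in\lambda E(Q_y(\eta)^{-1}).\tag{2.3}$$

**LEMMA 2.3.** *Let $y,z$ be active.*

(i) *If $0<\eta'\le\eta$, then $Q_y(\eta)\lesssim Q_y(\eta')\lesssim(\eta/\eta')^2Q_y(\eta)$.*

(ii) *If $\rho_\eta(y,z)\lesssim1$, then $Q_z(\eta)\asymp Q_y(\eta)$ and*
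$$Z_z(\eta)\subseteq c_y(\eta)+O(\eta)E(Q_y(\eta)),\qquad p(z)-p(y)\in O(1)E(Q_y(\eta)^{-1}).$$

*Proof.* For (i), apply (2.2) at level $\eta'$ with $\lambda=\eta/\eta'$, and at level $\eta$ with $\lambda=1$. In (ii), each of the two $\eta$-sections lies in the other index's section at level $O(\eta)$. The first two claims follow from (2.2). The last follows from (2.3), applied to $\ell_z-\ell_y=D_y-D_z$. □

Subgradients of a convex function are monotone. For separated indices, monotonicity survives perturbations by these ellipsoids.

**LEMMA 2.4.** *Let $y,z$ be $\eta$-separated and put $\theta=1/(16d(d+1))$. Suppose that, for $w=y,z$,*
$$u_w\in c_w(\eta)+\tfrac\eta2E(Q_w(\eta)),\qquad v_w\in p(w)+\theta E(Q_w(\eta)^{-1}).$$
*Then $(v_y-v_z)^\top(u_y-u_z)>2\eta$.*

*Proof.* Put $A=\ell_y-\ell_z=D_z-D_y$, $K_0=16(d+1)$, and
$$\Theta=\max\Big\{\max_{Z_y(\eta)}D_z,\ \max_{Z_z(\eta)}D_y\Big\}.$$
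Suppose that $\Theta\le K_0\eta$. Then $|A|\le K_0\eta$ on $Z_y(\eta)$. Extrapolating from a zero of $D_y$ gives $|A|\le2K_0\max\{D_y,\eta\}$ on $\Omega$. The same holds with $z$ in place of $y$, so $\rho_\eta(y,z)\le2K_0+1=K$. This contradiction shows that $\Theta>K_0\eta$.

On $Z_y(\eta)$ we have $A+\eta\ge D_z\ge0$. Since $A+\eta$ is affine and nonnegative on the inner ellipsoid, its value at $u_y$ is at least half its value at the center. Its maximum on $Z_y(\eta)$ is at most $d+1$ times its value at the center. Therefore
$$A(u_y)+\eta\ge\frac{1}{2(d+1)}\max_{Z_y(\eta)}D_z.$$
Adding the corresponding inequality for $z$ gives
$$(p(y)-p(z))^\top(u_y-u_z)\ge\frac{\Theta}{2(d+1)}-2\eta.$$
Both $u_y$ and $u_z$ belong to $Z_y(\Theta)\cap Z_z(\Theta)$. By (2.2), $|(v_w-p(w))^\top(u_y-u_z)|\le2d\theta\Theta$ for $w=y,z$. The required product is thus at least $\Theta/(4(d+1))-2\eta>2\eta$. □

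### 2.4. Consequences of smoothness

Partition $\mathbb R^m$ into grid cubes of diameter $t$, called *$t$-cells*. The image of a $t$-cell under $p$ lies within $O(t^r)$ of its tangent plane. We describe such images by the matrices
$$P_y(s,t)=s^2I+t^2p'(y)p'(y)^\top.$$

**LEMMA 2.5.** *Let $y,z$ be active, $0<t\le1$, and $|y-z|\le t$.*

(i) *If $\eta\ge t^r$, then $\rho_\eta(y,z)\lesssim1$.*

(ii) *$\varphi(Q_y(t^r),P_y(t^r,t))\lesssim1$.*

(iii) *If $s\ge t^r$ and $0\le t'\le t$, then $P_z(s,t')\asymp P_y(s,t')$ and $p(z)-p(y)\in O(1)E(P_y(s,t))$.*

*Proof.* For $|h|\le t$ and $u\in\Omega$, Taylor's formula gives
$$0\le D_{y\pm h}(u)=D_y(u)\mp h^\top\nabla_y\ell_y(u)+O(t^r).$$
Thus $|h^\top\nabla_y\ell_y(u)|\le D_y(u)+O(t^r)$, and so $D_{y+h}\le2D_y+O(t^r)$. By symmetry this proves (i).

The same bound and (2.3) give $p'(y)h\in O(1)E(Q_y(t^r)^{-1})$. Since $\Omega$ is bounded, also $t^{2r}Q_y(t^r)\lesssim I$. Hence $P_y(t^r,t)\lesssim Q_y(t^r)^{-1}$, which proves (ii).

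Part (iii) follows from $t\|p'(z)-p'(y)\|\lesssim t^r$ and Taylor's formula. □

## 3. Numerical method

The algorithm combines the greedy construction of inscribed polytopes (see [14]) with restriction of the right-hand side [16]. The main work is to bound its number of nodes.

### 3.1. Approximation

**ALGORITHM 1.** Start with $S=\emptyset$. For $k=1,2,\dots$, do the following.

1. While there is a unit vector $z$ with
$$\max_{y\in Y}\bar a(y)^\top z>\max_{y\in S}\bar a(y)^\top z+\frac{2^{-k-2}}{M},$$
add to $S$ a maximizer of the left-hand side. The maximum over the empty set is $-\infty$.
2. Output $F_k=\{x\in X\mid g(x,y)+2^{-k}|g(\bar x,y)|\le0\ \ \forall y\in S\}$.

Step 1 terminates because the selected vectors $\bar a(y)$ are bounded and have mutual distances at least $2^{-k-2}/M$. The next lemma includes the nesting property that [20] obtains by trisection.

**LEMMA 3.1.** *For a problem in $\mathcal P(M)$, we have $F_k\subseteq F_{k+1}\subseteq F$ and $d_H(F_k,F)\le2^{1-k}M$. The nodes of $F_k$ form a $(2^{-k-2}/M)$-exposed sequence.*

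*Proof.* The constraints of $F_k$ read $\bar a(y)^\top(x-\bar x)\le1-2^{-k}$. Since $|x-\bar x|\le2M$, every $x\in F_k$ satisfies $\bar a(y)^\top(x-\bar x)\le1-2^{-k-1}$ for all $y\in Y$. This gives the inclusions. The distance bound follows from $\bar x+(1-2^{-k})(F-\bar x)\subseteq F_k$. The last claim follows from step 1. □

### 3.2. Packing inequalities

The following lemma counts fine sections within a coarse one. Its second part adds a point to a subgradient, as in Minty's parametrization [15] and the constructions in [6, 7]. The pairing of a body with its polar also underlies [2].

**LEMMA 3.2.** *Let $\eta=\Lambda^2\eta'$ with $\Lambda\ge1$, let $z$ be active, and let $P\succ0$. Let $S$ be a finite $\eta'$-separated set such that*
$$\rho_\eta(y,z)\lesssim1,\qquad p(y)-p(z)\in O(1)E(P)\qquad\forall y\in S.$$
*Write $Q=Q_z(\eta)$ and $Q_y=Q_y(\eta')$. Then*
$$\sum_{y\in S}\exp\varphi(Q_y,P)\lesssim\exp\varphi(Q,\Lambda^4P).\tag{3.1}$$
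*Moreover, for any matrices $G_y\succeq0$ with $\Lambda^2G_y\lesssim P$,*
$$\sum_{y\in S}\exp\big\{2\varphi(Q_y,G_y)-2\varphi(Q,\Lambda^2G_y)-\varphi(Q_y,P)+\varphi(Q,P)\big\}\lesssim1.\tag{3.2}$$

*Proof.* Put $\tilde Q=Q+P^{-1}$ and $\tilde Q_y=Q_y+P^{-1}$. For a small constant $\vartheta\in(0,\theta]$, define
$$U_y=c_y(\eta')+\vartheta\eta'E(\tilde Q_y),\qquad V_y=p(y)+\vartheta E(\tilde Q_y^{-1}).$$
A point of $U_y$ differs from a point admissible in Lemma 2.4 by a vector in $\vartheta\eta'E(P^{-1})$. Points of $V_y$ are admissible in that lemma and lie in $p(z)+O(1)E(P)$. Thus, for distinct $y,y'\in S$,
$$(v-v')^\top(u-u')\ge2\eta'-O(\vartheta\eta')>0\tag{3.3}$$
whenever $(u,v)\in U_y\times V_y$ and $(u',v')\in U_{y'}\times V_{y'}$.

Lemma 2.3 gives $Q\lesssim Q_y\lesssim\Lambda^4Q$ and
$$U_y\subseteq c_z(\eta)+O(\eta')E(\Lambda^4Q+P^{-1})\subseteq c_z(\eta)+O(\eta)E(\tilde Q),$$
$$V_y\subseteq p(z)+O(1)E(\tilde Q^{-1}).$$
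By (3.3), the sets $U_y$ are disjoint. Comparing volumes in the first inclusion and multiplying by $(\det P)^{1/2}$ proves (3.1).

Next put $W_y=\eta^{-1}\tilde Q^{-1/2}U_y+\tilde Q^{1/2}V_y$. These sets lie in one ball of radius $O(1)$. They are disjoint, since a common point would give $v-v'=-\eta^{-1}\tilde Q^{-1}(u-u')$, contrary to (3.3).

With $A_y=\tilde Q^{-1/2}\tilde Q_y\tilde Q^{-1/2}$, the set $W_y$ is a translate of $\vartheta(\Lambda^{-2}E(A_y)+E(A_y^{-1}))$. Diagonalizing $A_y$ and comparing volumes gives
$$\sum_{y\in S}\frac{\det(I+\Lambda^{-2}A_y)}{(\det A_y)^{1/2}}\lesssim1.\tag{3.4}$$
The denominator equals $\exp\{\varphi(Q_y,P)-\varphi(Q,P)\}$.

For $A,B\succeq0$, we have
$$\det(I+AB)\le\det(I+(I+A)B)=\det(I+A)\det((I+A)^{-1}+B)\le\det(I+A)\det(I+B).$$
Take $A=\Lambda^{-2}A_y$ and $B=\Lambda^2\tilde Q^{1/2}G_y\tilde Q^{1/2}$. Then
$$\det(I+Q_yG_y)\le\det(I+\tilde Q_yG_y)\le\det(I+\Lambda^{-2}A_y)\det(I+\Lambda^2\tilde QG_y).$$
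The last factor is $O(\det(I+\Lambda^2QG_y))$, because $\Lambda^2G_y^{1/2}P^{-1}G_y^{1/2}\lesssim I$. Substitution into (3.4) proves (3.2). □

Taking $\Lambda=1$ and $P=I$ in (3.1), and using Lemma 2.3(ii), gives the following.

**COROLLARY 3.3.** *For active $z$, an $\eta$-separated set has $O(1)$ elements $y$ with $\rho_\eta(y,z)\lesssim1$.*

### 3.3. Complexity analysis for an interval

**THEOREM 3.4.** *Let $m=1$. For a problem in $\mathcal P(M)$, every $\varepsilon$-exposed sequence has length $O(\varepsilon^{-\kappa})$. Consequently $N(\varepsilon)\lesssim\varepsilon^{-\kappa}$, and Algorithm 1 attains this bound.*

*Proof.* By Lemmas 2.2 and 3.1, it suffices to bound the size of a finite $\varepsilon$-separated set $S\subset[0,1]$. For $y\in S$ and $0\le j\le d$, let $\sigma_{j,1}\le\dots\le\sigma_{j,d}$ be the square roots of the eigenvalues of $Q_y(\varepsilon)P_y(T_j^r,T_j)$.

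Fix a $T_j$-cell and a point $z\in S$ in it. Apply (3.2) to the points of $S$ in this cell, with
$$\eta=T_j^r,\qquad\eta'=\varepsilon,\qquad P=P_z(T_j^r,T_j),\qquad G_y=P/R_j.$$
Lemma 2.5 verifies the hypotheses, gives $\varphi(Q,P)=O(1)$, and allows us to replace $P$ by $P_y(T_j^r,T_j)$. Summing over the cells yields
$$\sum_{y\in S}w_j(y)\lesssim T_j^{-1},\qquad w_j(y)=\prod_{i=1}^d\frac{1+\sigma_{j,i}^2/R_j}{(1+\sigma_{j,i}^2)^{1/2}}.\tag{3.5}$$
The $i$th factor is always $\gtrsim\sigma_{j,i}/R_j$, and it is $\gtrsim1$ if $\sigma_{j,i}\le1$.

We show that each $y$ has $w_j(y)\gtrsim T_d/T_j$ for some $j$. The numbers $\nu_{j,i}=\sigma_{j,i}/R_j$ are the square roots of the eigenvalues of
$$\varepsilon^2Q_y(\varepsilon)\big(I+T_j^{2-2r}p'(y)p'(y)^\top\big).$$
They are nondecreasing in $j$. Since $p'(y)$ is a single column,
$$\prod_{i=1}^d\frac{\nu_{l+1,i}}{\nu_{l,i}}\le\Big(\frac{T_l}{T_{l+1}}\Big)^{r-1}=R_l^{(r-1)/2}.\tag{3.6}$$
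Every factor on the left is at least one, so (3.6) also bounds each partial product.

Let $j$ be the largest index in $\{1,\dots,d\}$ with $\sigma_{j,j}\le1$, or zero if there is none. The first $j$ factors of $w_j(y)$ are $\gtrsim1$, and $\nu_{i,i}>1/R_i$ for $i>j$. Therefore
$$w_j(y)\gtrsim\prod_{i>j}\nu_{j,i}=\prod_{i>j}\nu_{i,i}\prod_{l=j}^{d-1}\prod_{i>l}\frac{\nu_{l,i}}{\nu_{l+1,i}}\ge\prod_{l=j}^{d-1}R_{l+1}^{-1}R_l^{-(r-1)/2}=\prod_{l=j}^{d-1}R_l^{-1/2}=\frac{T_d}{T_j}.$$
By (3.5), each value of $j$ occurs for $O(T_d^{-1})$ points. Since $\tau_d=\kappa$ when $m=1$, the result follows. □

## 4. Generalization to box index sets

The preceding proof uses that $p'(y)$ has rank at most one. For general $m$, we refine the cells and the sections together through many intermediate levels. We count by entropy, in the spirit of the multiscale method of [11].

**THEOREM 4.1.** *Let $m\ge1$. For a problem in $\mathcal P(M)$, every $\varepsilon$-exposed sequence has length at most*
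$$\varepsilon^{-\kappa}\exp\big(O(\log^{2/3}(1/\varepsilon))\big).$$
*The same bound holds for $N(\varepsilon)$ and is attained by Algorithm 1.*

### 4.1. Three refinement estimates

Fix a finite nonempty $\varepsilon$-separated set $S\subset[0,1]^m$. Put $N=|S|$ and $L=\log(1/\varepsilon)$.

For $\eta\ge\varepsilon$, choose a maximal $\eta$-separated subset of $S$, and a map $\pi_\eta$ into that subset with $\rho_\eta(y,\pi_\eta y)\le K$. The map $\pi_\varepsilon$ is the identity. Let $I_t(y)$ be the $t$-cell containing $y$.

We take $y$ uniformly distributed on $S$ and regard $\pi_\eta$ and $I_t$ as random variables. Write $H$ for Shannon entropy with natural logarithms, and put
$$\bar\varphi(\eta;s,t)=\mathbb E\,\varphi(Q_y(\eta),P_y(s,t)).$$
For $s,t>0$, this is a smooth function of $(\log s,\log t)$ whose two partial derivatives lie in $[0,d]$. For $0<t\le1$, counting cells and using Lemma 2.5(i) and Corollary 3.3 gives
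$$H(I_t)\le m\log(1/t)+O(1),\qquad H(\pi_\eta\mid I_t)=O(1)\quad\text{if }\eta\ge t^r.\tag{4.1}$$

**LEMMA 4.2.** *Let $\eta=\Lambda^2\eta'$ with $\Lambda\ge1$ and $\eta'\ge\varepsilon$. If $0<t\le1$ and $s\ge t^r$, then*
$$H(I_{t/\Lambda}\mid\pi_\eta,I_t)\le m\log\Lambda+\bar\varphi(\eta;s,t/\Lambda)-\bar\varphi(\eta;s,t)+O(1),\tag{4.2}$$
$$H(\pi_{\eta'}\mid\pi_\eta,I_t)\le\bar\varphi(\eta;\Lambda^2s,\Lambda^2t)-\bar\varphi(\eta';s,t)+O(1).\tag{4.3}$$
*If instead $0<T\le1$, $0\le\Lambda s\le T^r$, and $0\le\Lambda t\le T$, then*
$$\begin{aligned}H(\pi_{\eta'}\mid\pi_\eta,I_T)\le{}&\bar\varphi(\eta';T^r,T)-\bar\varphi(\eta;T^r,T)\\&-2\bar\varphi(\eta';s,t)+2\bar\varphi(\eta;\Lambda s,\Lambda t)+O(1).\end{aligned}\tag{4.4}$$

*Proof.* In each case fix the values of the conditioning variables. Let $C\subseteq S$ be the resulting class, choose $z\in C$, and put $Q=Q_z(\eta)$. For $y\in C$ we have $\rho_\eta(y,z)\le K^2$, so $Q_y(\eta)\asymp Q$. We prove each estimate on $C$ and then average over the classes.

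For (4.2), put $A=Q^{-1}+s^2I$. Lemma 2.3(ii) and Taylor's formula give
$$|y-z|\le t,\qquad|A^{-1/2}p'(z)(y-z)|\lesssim1\qquad\forall y\in C.$$
Let $\zeta_1^2,\dots,\zeta_m^2$ be the eigenvalues of $p'(z)^\top A^{-1}p'(z)$, with $\zeta_i\ge0$. Then $C$ lies in an ellipsoid with semiaxes $O(t/(1+t\zeta_i))$. The number of $(t/\Lambda)$-cells meeting it is
$$\lesssim\prod_{i=1}^m\Big(1+\frac{\Lambda}{1+t\zeta_i}\Big)\lesssim\Lambda^m\prod_{i=1}^m\frac{1+t\zeta_i/\Lambda}{1+t\zeta_i}.$$
For every $t'\ge0$,
$$\det(I+QP_z(s,t'))=\det Q\,\det A\prod_{i=1}^m(1+t'^2\zeta_i^2).$$
Use this for $t'=t$ and $t'=t/\Lambda$. By Lemma 2.5(iii), replacing $z$ by $y$ changes the logarithms by $O(1)$. This proves (4.2).

For the other estimates, choose a maximal $\eta'$-separated subset $C'\subseteq C$ and a map $\pi:C\to C'$ with $\rho_{\eta'}(y,\pi y)\le K$. By Corollary 3.3, $\pi_{\eta'}$ takes $O(1)$ values on each fiber of $\pi$. For any positive weight $w$, Jensen's inequality therefore gives
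$$H(\pi_{\eta'}\mid y\in C)\le\log\sum_{y'\in C'}w(y')-\mathbb E[\log w(\pi y)\mid y\in C]+O(1).\tag{4.5}$$
Both weights below satisfy $w(\pi y)\asymp w(y)$, because $Q_{\pi y}(\eta')\asymp Q_y(\eta')$.

For (4.3), take $P=P_z(s,t)$ and $w(y)=\exp\varphi(Q_y(\eta'),P)$. Apply (3.1), (4.5), and Lemma 2.5(iii).

For (4.4), take $P=P_z(T^r,T)$. By Lemma 2.5(iii), there is a constant $\lambda$ with
$$\Lambda^2P_y(s,t)\preceq P_y(T^r,T)\preceq\lambda P\qquad\forall y\in C.$$
Let $w(y)$ be the maximum of the summand in (3.2) over all $G_y\succeq0$ with $\Lambda^2G_y\preceq\lambda P$. Then $\sum_{C'}w\lesssim1$. In (4.5), bound $w(y)$ from below by choosing $G_y=P_y(s,t)$. Since $P\asymp P_y(T^r,T)$, this gives (4.4). □

### 4.2. Recursion over the scales

Define
$$q_j=\log N-m\tau_jL,\qquad\Gamma_j=\bar\varphi(\varepsilon;T_j^r,T_j)-q_j.$$

**LEMMA 4.3.** *We have $\Gamma_0\le dL-2\log N+O(1)$. For every $j\ge0$, we have $\Gamma_j\ge-O(1)$ and*
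$$\Gamma_{j+1}+rq_{j+1}\le\beta\Gamma_j+O(L^{2/3}).\tag{4.6}$$

*Proof.* Use (4.3) with $\eta=s=t=1$ and $\eta'=\varepsilon$. By (4.1) and Lemma 2.5(ii),
$$\log N\le dL-\bar\varphi(\varepsilon;1,1)+O(1).$$
This is the first claim. Next use (4.4) with $T=T_j$, $\eta=T_j^r$, $\eta'=\varepsilon$, and $s=t=0$. Together with (4.1), it gives $q_j\le\bar\varphi(\varepsilon;T_j^r,T_j)+O(1)$. This is the second claim.

To prove (4.6), put $T=T_j$, $k=\lceil L^{1/3}\rceil$, and $\Lambda=R_j^{1/(2k^2)}$. Then
$$k^2+k\log\Lambda=O(L^{2/3}).\tag{4.7}$$
For a shift $\xi$ in the square $\Xi=[-2k,-k]\times[-3k,-2k]$ and $0\le i\le k^2$, let
$$\eta_i=T^r\Lambda^{-2i},\qquad s_i=T^r\Lambda^{\xi_1-ri},\qquad t_i=T\Lambda^{\xi_2-i}.$$
These satisfy $\eta_{k^2}=\varepsilon$, $s_i\ge t_i^r$, $\Lambda s_i\le T^r$, and $\Lambda t_i\le T$. For all $\xi\in\mathbb R^2$, put
$$\Psi_i(\xi)=\bar\varphi(\eta_i;\,T^r\Lambda^{\xi_1-ri},\,T\Lambda^{\xi_2-i}).$$
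Its gradient is $O(\log\Lambda)$. Also put
$$A_i=H(\pi_{\eta_i},I_{t_i})-m\log(\Lambda^i/T),\qquad B_i=H(\pi_{\eta_i}\mid I_T)-\bar\varphi(\eta_i;T^r,T).$$

*Step 1: one refinement.* Refine the cell by (4.2), and then refine the section by (4.3) with $(s,t)=(s_{i+1},t_{i+1})$. The chain rule for entropy gives
$$A_{i+1}-A_i\le\Psi_i(\xi+v_1)-\Psi_i(\xi)+\Psi_i(\xi+v_2)-\Psi_{i+1}(\xi)+O(1),$$
where $v_1=(0,-1)$ and $v_2=(2-r,1)$. Similarly, (4.4) with $(s,t)=(s_{i+1},t_{i+1})$ gives
$$B_{i+1}-B_i\le2\Psi_i(\xi+v_3)-2\Psi_{i+1}(\xi)+O(1),$$
where $v_3=(1-r,0)$.

Consider the potential $\Upsilon_i=\Psi_i(\xi)+(r-1)A_i+\beta B_i$. Since $(r-1)+2\beta=1$, the terms $\Psi_{i+1}(\xi)$ cancel in its increment. We obtain
$$\Upsilon_{i+1}-\Upsilon_i\le\sum_{l=1}^3\lambda_l\big(\Psi_i(\xi+v_l)-\Psi_i(\xi)\big)+O(1),\tag{4.8}$$
with $(\lambda_1,\lambda_2,\lambda_3)=(r-1,r-1,2-r)$. Direct calculation gives $\sum_l\lambda_lv_l=0$.

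*Step 2: averaging the shift.* Let $\bar v$ be the mean of $\nabla\Psi_i$ over $\Xi$. Translating $\Xi$ by a vector of length $O(1)$ changes this mean by $O(k^{-1}\log\Lambda)$. Now
$$\Psi_i(\xi+v_l)-\Psi_i(\xi)=\int_0^1v_l^\top\nabla\Psi_i(\xi+\alpha v_l)\,d\alpha,$$
so the mean of this difference over $\Xi$ is $v_l^\top\bar v+O(k^{-1}\log\Lambda)$. The terms containing $\bar v$ cancel in (4.8). Summing over $i$ and using (4.7), we find one shift $\xi\in\Xi$ for which
$$\Upsilon_{k^2}-\Upsilon_0\le O(L^{2/3}).\tag{4.9}$$

*Step 3: the endpoints.* Lemma 2.5(ii) and (4.1) give
$$\Psi_0(\xi)=O(1),\qquad A_0\le O(1+k\log\Lambda),\qquad B_0\le O(1).$$
Hence $\Upsilon_0\le O(L^{2/3})$. At the other end, $\pi_\varepsilon$ is the identity and $T\Lambda^{-k^2}=T_{j+1}$. Therefore
$$A_{k^2}=q_{j+1},\qquad B_{k^2}\ge-\Gamma_j-O(1),\qquad\Psi_{k^2}(\xi)\ge\Gamma_{j+1}+q_{j+1}-O(k\log\Lambda).$$
Substitution into (4.9) proves (4.6). □

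*Proof of Theorem 4.1.* We have $rq_j=r\log N-m(1-\beta^j)L$ and $\sum_{j=0}^{J-1}\beta^j=2\tau_J$. Iterating Lemma 4.3 gives
$$\begin{aligned}-O(L^{2/3})&\le\beta^J(dL-2\log N)-\sum_{j=1}^J\beta^{J-j}rq_j\\&=\big(\beta^J(d-mJ)+2m\tau_J\big)L-2\log N.\end{aligned}$$
By (2.1), $\log N\le\kappa L+O(L^{2/3})$. Lemmas 2.2 and 3.1 complete the proof. □

## 5. Examples and lower bounds

We now show that the exponent $\kappa$ cannot be lowered. We then compare it with the subinterval constructions of [20] and with nonlinear constraints.

### 5.1. Sharpness of the exponent

We use the following observation. If $\Pi$ is closed and convex and $d_H(\Pi,F)\le\varepsilon$, then
$$\Pi\text{ contains the center of every closed }\varepsilon\text{-ball contained in }F.\tag{5.1}$$
Otherwise, moving the center by $\varepsilon$ along a separating normal would give a point of $F$ at distance greater than $\varepsilon$ from $\Pi$.

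Write $x=(u,x_n)$ and take $X=[-1,1]^d\times[-n,n]$. The next proof is a midpoint argument like the hiding set method of [13].

**LEMMA 5.1.** *Let $F=\{x\in X\mid x_n\ge\psi(u)\}$ and $\Phi(u)=\frac12\sum_i\mu_iu_i^2$, where $0<\mu_i\le1$. Suppose that $\Phi-A\varepsilon\le\psi\le\Phi$ on a box in $[-1,1]^d$ with side lengths $h_i\ge4\varepsilon$, where $A\lesssim1$. Then, for sufficiently small $\varepsilon$,*
$$N_0(\varepsilon)\gtrsim\prod_{i=1}^dh_i\sqrt{\mu_i/\varepsilon}.$$

*Proof.* Put $L_0=1+\sqrt d$, which is a Lipschitz constant for $x_n-\Phi(u)$ on $X$. Put $\lambda^2=8(A+3L_0)$. In the concentric box with half the side lengths, choose a grid with spacings $\lambda\sqrt{\varepsilon/\mu_i}$. To each grid point $u$ assign
$$x(u)=(u,\ \Phi(u)-(A+2L_0)\varepsilon)\in X.$$
Its distance from $F$ exceeds $\varepsilon$. It must therefore violate one of the inequalities defining an approximation $\Pi$.

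For distinct grid points $u,u'$, the midpoint of $x(u)$ and $x(u')$ lies above the graph of $\Phi$ by
$$\tfrac18\sum_i\mu_i(u_i-u_i')^2-(A+2L_0)\varepsilon\ge L_0\varepsilon.$$
Its $\varepsilon$-ball lies in $F$, so it belongs to $\Pi$ by (5.1). Thus no inequality is violated by two of the points $x(u)$. Counting the grid points proves the claim. □

**Example 1.** Write each $i\in\{1,\dots,d\}$ as $i=jm+l$ with $1\le l\le m$. Put
$$\omega_i=T_j^{-1},\qquad\mu_i=\omega_i^{-r},\qquad w_i(y)=\cos(\pi\omega_iy_l),$$
and define
$$g(x,y)=\sum_{i=1}^d\mu_i\Big(u_iw_i(y)-\tfrac12w_i(y)^2\Big)-x_n.$$
Each coordinate of $y$ drives a chain of oscillations with increasing frequencies and decreasing amplitudes.

**THEOREM 5.2.** *There is $M_0=M_0(n,m)$ such that, for all sufficiently small $\varepsilon$, Example 1 belongs to $\mathcal P(M_0)$ and has $N_0(\varepsilon)\gtrsim\varepsilon^{-\kappa}$.*

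*Proof.* The coefficients in the $i$th summand have first derivatives $O(\omega_i^{1-r})$ and second derivatives $O(\omega_i^{2-r})$. Since $\min\{1,\omega_ih\}\le(\omega_ih)^{r-1}$, their norms $\|\cdot\|_r$ are bounded. The point $\bar x=(0,1)$ satisfies $g(\bar x,\cdot)\le-1$.

Put $\psi(u)=\max_yg((u,0),y)$. Completing squares gives
$$\psi(u)=\Phi(u)-\tfrac12\min_y\sum_i\mu_i(u_i-w_i(y))^2.\tag{5.2}$$
For $\omega\ge1$, the function $\cos(\pi\omega s)$ takes every value in $[-1,1]$ at a point of $[0,1]$ within distance $2/\omega$ of any prescribed point of $[0,1]$. Fix $u$ and $l$. We can thus choose successively $s_0,s_1,\ldots\in[0,1]$ with
$$\cos(\pi s_j/T_j)=u_{jm+l},\qquad|s_j-s_{j-1}|\le2T_j\quad(j\ge1).$$
Let $y_l$ be the last point chosen, or any point if the chain is empty. Then $|y_l-s_j|\le2dT_{j+1}$. For $i=jm+l$, it follows that
$$\mu_i(u_i-w_i(y))^2\lesssim T_j^r(T_{j+1}/T_j)^2=\varepsilon.$$
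By (5.2), $\Phi-O(\varepsilon)\le\psi\le\Phi$ on $[-1,1]^d$. Lemma 5.1 now gives
$$N_0(\varepsilon)\gtrsim\prod_{i=1}^dR_{\lceil i/m\rceil-1}^{1/2}=\varepsilon^{-\kappa}.\qquad\square$$

Example 1 depends on $\varepsilon$. The next example has the same exponent at all small tolerances.

**Example 2.** Let $J_k=[1/(k+1),1/k]$. Choose smooth functions $0\le\chi_k\le1$, supported in the middle half of $J_k$ and equal to one on its middle quarter. Their first two derivatives can be taken to be $O(k^2)$ and $O(k^4)$. Let $\mu_{k,i}$ and $w_{k,i}$ be the data of Example 1 for $\varepsilon=2^{-k}$. For a large constant $k_0$, put
$$\begin{aligned}g(x,y)={}&\sum_{i\le\min\{m,d\}}\Big(u_iy_i-\tfrac12y_i^2\Big)-x_n\\&+\sum_{k\ge k_0}\frac{\chi_k(y_1)}{k}\sum_{m<i\le d}\mu_{k,i}\Big(u_iw_{k,i}(y)-\tfrac12w_{k,i}(y)^2\Big).\end{aligned}$$

**THEOREM 5.3.** *Example 2 belongs to $\mathcal P(M)$ for some $M$. For all sufficiently small $\varepsilon$,*
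$$N_0(\varepsilon)\gtrsim\varepsilon^{-\kappa}\log^{-(n+3)/2}(1/\varepsilon).$$
*Hence this fixed problem satisfies $\log N(\varepsilon)/\log(1/\varepsilon)\to\kappa$ as $\varepsilon\to0$.*

*Proof.* The frequencies in the $k$th term are at least $2^{k/2}\gtrsim k^2$. The derivative estimates in the preceding proof therefore show that its coefficients have norm $O(1/k)$. The supports are disjoint, so the series converges in $C^1$. At any two points, at most two terms contribute to the derivatives. Thus the sum has finite norm $\|\cdot\|_r$. Again $(0,1)$ is a Slater point.

Define $\psi$ as before, and put
$$\Phi_k(u)=\frac12\sum_{i\le\min\{m,d\}}u_i^2+\frac1{2k}\sum_{m<i\le d}\mu_{k,i}u_i^2.$$
We claim that $\psi\le\Phi_k$ when $u_1\in J_k$. Completing squares gives $g((u,0),y)\le\Phi_k(u)$ unless $\chi_{k'}(y_1)\ne0$ for some $k'\ne k$. In that case $(u_1-y_1)^2\gtrsim k'^{-4}$, while the $k'$th term is at most $d\,2^{-k'/2}$. For large $k_0$ the loss exceeds the gain, which proves the claim.

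Now let $u_1$ lie in the middle eighth of $J_k$, and let the other coordinates lie in $[0,1]$. Repeat the construction in the proof of Theorem 5.2, starting each chain at $s_0=u_l$. Then $|y_l-u_l|\le2d\,2^{-k/2}$, so $\chi_k(y_1)=1$ for large $k$. We obtain $\psi(u)\ge\Phi_k(u)-O(2^{-k})$.

Lemma 5.1 gives $N_0(2^{-k})\gtrsim k^{-2-d/2}2^{k\kappa}$. Monotonicity of $N_0$ extends the bound to all small $\varepsilon$. The limit follows from Theorem 4.1. □

### 5.2. Comparison with existing methods

Let $m=1$, $n\ge3$, and $r<2$. Then $\kappa>1/2$, so no choice of nodes and margins gives accuracy $O(N^{-2})$ on Example 2. In particular, no finite parameter satisfies condition (4.1) of [20] for this continuously differentiable constraint. For $n=2$ we have $\kappa=1/2$, and Algorithm 1 gives accuracy $O(N^{-2})$ for every $r\in[1,2]$.

The construction in [20] is *local*: the two constraints at the ends of a subinterval imply, on $X$, all the constraints indexed by that subinterval. For $r<2$, no local construction has the optimal worst-case order.

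**Example 3.** Let $n=2$, $m=1$, $\omega=2\pi N$, and
$$g(x,y)=\omega^{-r}(x_1\cos\omega y+\sin\omega y)-x_2.$$
These problems belong to a fixed class $\mathcal P(M)$. Their feasible regions are given by $x_2\ge\psi(x_1)=\omega^{-r}\sqrt{1+x_1^2}$.

**PROPOSITION 5.4.** *Every local inner approximation of Example 3 with at most $N$ subintervals has Hausdorff error $\gtrsim N^{-r}$.*

*Proof.* Some subinterval contains a full period. Its two endpoint constraints cut out a set $\Pi\subseteq F$ that contains the approximation. For a small constant $c>0$, the three points $(s,\psi(s)-c\omega^{-r})$ with $s\in\{0,\pm\frac12\}$ lie in $X\setminus\Pi$. Two of them violate the same constraint, and so does their midpoint. By strict convexity of $\sqrt{1+s^2}$, this midpoint is the center of a ball in $F$ of radius $\gtrsim\omega^{-r}$. Apply (5.1). □

Adding unused variables gives the same bound for every $n\ge2$.

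Consider next the exchange method of [4] with normalized constraints. It minimizes $f$ globally on $X$ subject to the constraints already selected. At the minimizer $x_k$, it adds a maximizer of $\bar a(y)^\top(x_k-\bar x)$. It stops when this maximum is at most $1+\varepsilon$.

**COROLLARY 5.5.** *For problems in $\mathcal P(M)$ with continuous $f$, the number of iterations obeys the bound of Theorem 3.4 if $m=1$, and that of Theorem 4.1 in general. For small $\varepsilon$, Example 1 with the concave objective $f(x)=x_n-\Phi(u)$ requires $\gtrsim\varepsilon^{-\kappa}$ iterations.*

*Proof.* The vectors $(x_k-\bar x)/(2M)$ show that the selected indices form an $\varepsilon/(2M)$-exposed sequence. This gives the upper bounds.

In Example 1, the stopping test and $\psi\ge\Phi-O(\varepsilon)$ give $f(x_k)\ge-O(\varepsilon)$. The final outer approximation therefore lies in $\{x_n\ge\Phi(u)-O(\varepsilon)\}$, and so it is within $O(\varepsilon)$ of $F$. Apply Lemma 5.1 with a constant multiple of $\varepsilon$. □

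### 5.3. Nonlinear constraints

The upper bounds fail if affine dependence on $x$ is replaced by bounded second derivatives in $x$.

**Example 4.** Let $n=3$, $m=1$, and $N=\lfloor\varepsilon^{-1/r}\rfloor$. Choose distinct points $u^1,\dots,u^N$ of $\sqrt\varepsilon\,\mathbb Z^2\cap[0,1]^2$. Let $0\le\chi\le1$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Put
$$g(x,y)=\varepsilon\sum_{k=1}^N\chi\Big(\frac{x_1-u_1^k}{\sqrt\varepsilon}\Big)\chi\Big(\frac{x_2-u_2^k}{\sqrt\varepsilon}\Big)\chi\big(Ny-k+\tfrac12\big)-x_3.$$
The second derivatives in $x$ and the norms $\|g(x,\cdot)\|_r$ are bounded independently of $\varepsilon$.

With fewer than $N$ nodes, some term $k$ vanishes at every node. At $(x_1,x_2)=u^k$, the sampled constraints then read $x_3\ge\delta_i$. An inner approximation must therefore have a margin $\delta_i\ge\varepsilon$, and so it lies in $\{x_3\ge\varepsilon\}$. Since $(-1,-1,0)\in F$, its error is at least $\varepsilon$. Thus order $\varepsilon^{-1/r}$ nodes can be necessary already for $n=3$.

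## 6. Conclusions and future work

For linear semi-infinite constraints on boxes, with a Slater point and smoothness $r\in[1,2]$, the worst-case exponent for approximating the feasible region is (1.2). Nested inner approximations by shifted original constraints attain it, and arbitrary linear inequalities cannot lower it. On an interval with $r<2$, attaining it requires constraints that protect indices beyond their adjacent subintervals.

Two questions remain. First, for $m\ge2$ our bounds differ by the factor $\exp(O(\log^{2/3}(1/\varepsilon)))$, and we do not know whether it can be removed in general. Second, we have counted retained constraints in fixed dimension, and Algorithm 1 uses global searches to find them. An efficient implementation with the same constraint count would be of interest.
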